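# Exact Rates of the Best Orthonormal Basis for Compositional Regression and the Advantage of Deep ReLU Networks over Fixed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the best orthonormal basis can approximate and estimate a composition $g\circ\Phi$ of Hölder functions. The rates are exact up to constants, for all smoothness indices and whenever $\Phi$ reduces the dimension from $d$ to some $r<d$. They identify precisely when deep ReLU networks are polynomially better than shrinkage in every basis. For sufficiently smooth $\Phi$, networks have effective dimension $r$, while the best basis has effective dimension $(d+r)/2$. We also show that, in an explicit range of smoothness indices, the conventionally tuned Lasso needs $\exp(n^{c})$ features to match the network rate, however the features are designed.

## 1 Introduction

A standard statistical explanation for the success of deep learning is that networks exploit compositional structure. In the basic version of the problem, one observes $n$ noisy values of $f=g\circ\Phi$. The feature map $\Phi:[0,1]^d\to\mathbb R^r$ has Hölder smoothness $\alpha$, the link $g$ has Hölder smoothness $\beta$, and $r<d$. Both functions are unknown. Such models were studied in [HM07], [JLT09] and [BB14]. To describe the rates, put

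$$\Gamma(D):=\min\left\{\frac{\beta}{D},\ \frac{\alpha\min\{\beta,1\}}{d}\right\}.$$

We say that a method has *effective dimension* $D$ if its squared risk is $n^{-2\Gamma(D)/(2\Gamma(D)+1)}$ up to logarithmic factors.

The reference result for neural networks is [Sch20], and it has two parts. The first is that least squares over sparse deep ReLU networks has effective dimension $r$. The second is that series estimators in a compactly supported tensor wavelet basis pay for the full dimension $d$, already on the functions $g(x_1+\dots+x_d)$ with $\beta\le1$.

The second part leaves open whether the fault lies with wavelets or with fixing a basis in advance. Its counterexample cannot decide this: Section 4.3 gives one basis in which all multi-index models are estimated at the network rate. Other comparisons have a similar limitation. Lower bounds for linear estimators, as used in [Suz19], do not apply to thresholding. The nonlinear competitors treated in [IF22] are built from particular systems, namely wavelets and curvelets.

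**We settle the question by computing the exact rate of the best basis. Its effective dimension is**

$$r+\frac{d-r}{\min\{\alpha,2\}}.$$

The lower bound allows the basis to depend on the function class and on the sample size. It covers oracle series estimators and, in white noise, every estimator that commutes with sign changes of the coefficients. An explicit local cosine basis attains the bound.

We then drop orthogonality. **For any collection of polynomially many features, the conventionally tuned Lasso does no better than effective dimension $r+(d-r)/\alpha$.**

Several earlier works are close to ours. The classical lower bounds valid in every basis embed a hypercube in the function class [Kas85], [Don93]. They cannot separate bases from networks, because a hypercube is hard for every estimator. Exponentially accurate networks for oscillatory textures are constructed in [EPGB21]. More recently, [EP26] showed that a strict gap between compositional and dictionary approximation rates can persist when the dictionary is tailored to the class. So the existence of approximation gaps is known. Our contribution is the exact rate, for approximation and for estimation, on the standard Hölder composition classes. To our knowledge, that rate was not known.

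Our upper bound uses the wave packet scaling of [CF78], which [DY07] applied to warped oscillations in the plane. For $r=1$, the quantity $1+(d-1)/\alpha$ appears in [JLT09], where it governs minimax rates in the supremum norm. Here it appears in $L^2$ as a cost of fixing the features.

The main new step is to replace hypercubes by families that have small entropy but are spread out in every basis. One family behaves like a random rank-one sign matrix. Another has random quadratic features, and we control it with a Fourier restriction inequality.

### 1.1 Organization

Section 2 defines the function classes and recalls the network rate. Section 3 gives the approximation theorem. Section 4 gives the statistical results and two examples. Appendix A explains the exponents informally, and Appendix B contains the proofs.

## 2 Preliminaries

Fix integers $1\le r<d$ and real numbers $\alpha,\beta>0$. Throughout,

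$$Q:=[0,1]^d,\qquad k:=d-r,\qquad a:=\min\{\alpha,2\},\qquad \bar\beta:=\min\{\beta,1\},\qquad D:=r+k/a.$$

The three exponents of interest are

$$\gamma^*:=\Gamma(r),\qquad \gamma_{\rm L}:=\Gamma(r+k/\alpha),\qquad \gamma:=\Gamma(D).$$

They satisfy $\gamma\le\gamma_{\rm L}\le\gamma^*$.

### 2.1 Notations

The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $e(t):=\exp(2\pi\sqrt{-1}\,t)$, and $\mathbf e_1$ is the first coordinate vector of $\mathbb R^r$. A *dyadic* number is one of $1,2,4,\dots$.

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,r,\alpha,\beta$ and on the summability index $p$ when one is present. They never depend on a basis or a collection of features.

For $\sigma>0$, let $\ell$ be the largest integer strictly below $\sigma$. The $C^\sigma$ norm is the sum of the supremum norms of all derivatives of order at most $\ell$ and the $(\sigma-\ell)$-Hölder seminorms of those of order $\ell$.

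### 2.2 Compositional classes and neural networks

Our function class is

$$\mathcal C:=\left\{g\circ\Phi:\ \|g\|_{C^\beta([-1,1]^r)}\le1,\ \ \|\Phi_j\|_{C^\alpha(Q)}\le1\text{ for }j=1,\dots,r\right\}.$$

The radii affect only constants. Indeed, for $B\ge1$, rescaling shows that

$$\max_j\|\Phi_j\|_{C^\alpha(Q)}\le B,\quad \|g\|_{C^\beta([-B,B]^r)}\le B\quad\Longrightarrow\quad B^{-\beta-1}g\circ\Phi\in\mathcal C.\tag{1}$$

Consider the regression model

$$Y_j=f(X_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{2}$$

where the $X_j$ are uniform on $Q$, the $\varepsilon_j$ are standard normal, and all are independent. By [Sch20, Corollary 1], the least squares estimator over a suitable class of sparse ReLU networks of depth $\asymp\log n$ satisfies

$$\sup_{f\in\mathcal C}E\|\widehat f_{\rm net}-f\|^2\lesssim n^{-2\gamma^*/(2\gamma^*+1)}\log^3n.\tag{3}$$

This is our benchmark. It concerns an exact empirical risk minimizer, and we make no claim about training algorithms.

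### 2.3 Nonlinear approximation theory

A *basis* always means a real orthonormal basis $\Psi=(\psi_i)_{i\in\mathbb N}$ of $L^2(Q)$.

**Definition 2.1 (Best $N$-term error).** For $f\in L^2(Q)$, let

$$\sigma_N(f,\Psi):=\min_{|I|=N}\Big(\sum_{i\notin I}|\langle f,\psi_i\rangle|^2\Big)^{1/2}.$$

We use three standard facts.

*Stechkin's inequality.* For $0<p\le1$ and $\tau:=1/p-1/2$,

$$\sigma_N(f,\Psi)\le N^{-\tau}\Big(\sum_i|\langle f,\psi_i\rangle|^p\Big)^{1/p}.\tag{4}$$

*Extension and Jackson's inequality.* A real $C^\sigma$ function $b$ on a fixed cube has a periodic extension, with a fixed larger period and comparable norm. We also call the extension $b$. For each dyadic $L$, there is a real trigonometric polynomial $b_{[L]}$ with frequencies of modulus at most $CL$ such that, on the whole space,

$$\|b-b_{[L]}\|_\infty\le C_\sigma L^{-\sigma}\|b\|_{C^\sigma}.\tag{5}$$

*Metric entropy.* For members of $\mathcal C$,

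$$\|g\circ\Phi-g'\circ\Phi'\|_\infty\le\|g-g'\|_\infty+C\|\Phi-\Phi'\|_\infty^{\bar\beta}.$$

The entropy bounds for Hölder balls [KT59] therefore give, for $0<\epsilon\le1$, an $\epsilon$-net $\mathcal C_\epsilon\subset\mathcal C$ with

$$\log|\mathcal C_\epsilon|\lesssim\epsilon^{-r/\beta}+\epsilon^{-d/(\alpha\bar\beta)}\lesssim\epsilon^{-1/\gamma^*}.\tag{6}$$

## 3 Approximation in the best basis

The main theorem of this section rests on two lemmas. The first supplies a basis in which any function with a small spectrum is sparse, wherever the spectrum lies. It is proved in Appendix B.1.

**Lemma 3.1.** *There is a basis $\mathcal W=(w_i)$ with the following properties for every $0<p\le1$. Write $\tau=1/p-1/2$ and $\|h\|_{(p)}:=(\sum_i|\langle h,w_i\rangle|^p)^{1/p}$.*

*(a) Let $m=\lfloor d\tau\rfloor+1$. For all $\zeta\in\mathbb R^d$ and all $b$ in the Sobolev space $H^m(Q)$, the function $h(v)=e(\zeta\cdot v)b(v)$ satisfies $\|h\|_{(p)}\lesssim\|b\|_{H^m(Q)}$.*

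*(b) Let $h(v)=\sum_\zeta c_\zeta e(\zeta\cdot v)$ be a finite sum whose frequencies $\zeta\in\mathbb R^d$ can be covered by $K$ unit cubes. Then $\|h\|_{(p)}\lesssim K^\tau\|h\|_{L^\infty(\mathbb R^d)}$.*

The second lemma constructs a random target $f$ together with a test function $F$. The test function correlates with $f$, but its energy is spread over many coordinates in any basis. The proof is in Appendix B.2.

**Lemma 3.2.** *Let $\gamma_0$ be one of*

$$\text{(i)}\ \ \frac{\alpha\bar\beta}{d},\qquad\text{(ii)}\ \ \frac{\beta}{r+k/\alpha},\qquad\text{(iii)}\ \ \frac{\beta}{r+k/2}.$$

*There is $c\in(0,1]$ such that, for every $K\ge1$, there are random real functions $f,F$ that always satisfy*

$$cK^{-\gamma_0}f\in\mathcal C,\qquad\|f\|\le1,\qquad\|F\|\le1,\qquad\langle f,F\rangle\ge c,\tag{7}$$

*and for which*

$$E\sum_i|\langle F,\psi_i\rangle|^6\lesssim K^{-2}\qquad\text{for every basis }\Psi.\tag{8}$$

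*In cases (i) and (ii), we also have $\|f\|_\infty\le1$ and*

$$\big(E|\langle F,\psi\rangle|^q\big)^{1/q}\lesssim qK^{-1/2}\|\psi\|\qquad\text{for all }q\ge2,\ \psi\in L^2(Q).\tag{9}$$

*In case (iii), each feature $\Phi_j$ is a sum of univariate polynomials of degree at most two.*

We can now state the approximation theorem, which is proved in Appendix B.3.

**Theorem 3.3.** *For all $1\le r<d$, all $\alpha,\beta>0$ and all $N\ge1$,*

$$\inf_\Psi\ \sup_{f\in\mathcal C}\ \sigma_N(f,\Psi)\asymp N^{-\gamma}.$$

*Moreover, there is a random $f_N\in\mathcal C$ with $\|f_N\|\le N^{-\gamma}$ such that $E\,\sigma_N(f_N,\Psi)\gtrsim N^{-\gamma}$ for every basis $\Psi$.*

**Remark 3.4.** The infimum is taken separately for each $N$. The basis that attains the rate depends on $N$ through the mesh of a uniform grid, much as the architecture in (3) depends on $n$. We do not claim that a single basis attains the rate for all $N$.

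## 4 Rates of convergence

We now pass from approximation to estimation.

### 4.1 Classes of estimators

**Series estimators.** In model (2), let $\widehat\theta_i:=n^{-1}\sum_jY_j\psi_i(X_j)$. For a finitely supported deterministic sequence $u$, put

$$\widehat f_{\Psi,u}:=\sum_iu_i\widehat\theta_i\psi_i.$$

We let an oracle who knows $f$ choose $u$. Wavelets with weights in $\{0,1\}$ give the competitors considered in [Sch20].

**Sign-equivariant estimators.** For data-dependent shrinkage, we use the Gaussian white noise model. In a basis $\Psi$, it reads

$$y_i=\theta_i+n^{-1/2}Z_i,\qquad\theta_i=\langle f,\psi_i\rangle,\tag{10}$$

with independent standard normal $Z_i$. Let $\mathcal S(\Psi)$ consist of the measurable estimators $\widehat f=\sum_i\delta_i(y)\psi_i$ such that

$$\delta_i(s_1y_1,s_2y_2,\dots)=s_i\delta_i(y)\qquad\text{for all }i\text{ and all }s\in\{-1,1\}^{\mathbb N}.$$

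This class contains hard, soft and block thresholding, diagonal linear filters, and posterior means under priors invariant under coordinatewise sign changes. Tuning parameters may depend arbitrarily on the magnitudes $(|y_i|)$.

**The Lasso.** In model (2), let $\psi_1,\dots,\psi_M$ be any deterministic real functions with $\|\psi_i\|\le1$. Write $\|h\|_n^2:=n^{-1}\sum_jh(X_j)^2$. A Lasso estimator is $\widehat f=\sum_i\widehat u_i\psi_i$, where $\widehat u$ minimizes

$$\frac1{2n}\sum_{j=1}^n\Big(Y_j-\sum_{i=1}^Mu_i\psi_i(X_j)\Big)^2+\Lambda\|u\|_1.$$

The penalty may depend on the data. As is conventional, it must dominate the noise:

$$\Lambda\ge2\sqrt{\log(4M)/n}\ \max\{1,\|\psi_1\|_n,\dots,\|\psi_M\|_n\}.\tag{11}$$

### 4.2 Convergence rates

The first statistical result gives the exact rate of the best basis. Its proof is in Appendix B.4.

**Theorem 4.1.** *For all $1\le r<d$, all $\alpha,\beta>0$ and all $n\ge1$,*

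$$\inf_\Psi\ \sup_{f\in\mathcal C}\ \inf_u\ E\|\widehat f_{\Psi,u}-f\|^2\asymp n^{-2\gamma/(2\gamma+1)}\qquad\text{in model (2)},$$

$$\inf_\Psi\ \inf_{\widehat f\in\mathcal S(\Psi)}\ \sup_{f\in\mathcal C}\ E\|\widehat f-f\|^2\asymp n^{-2\gamma/(2\gamma+1)}\qquad\text{in model (10)}.$$

*This rate is polynomially slower than the network rate (3) if and only if*

$$\alpha\Big(r+\frac{d-r}{\min\{\alpha,2\}}\Big)>d\max\{\beta,1\}.\tag{12}$$

**Remark 4.2.** For $\beta\le1$, condition (12) is simply $\alpha>1$. The lower bounds hold on average over a prior that does not depend on the basis. They therefore also apply to a basis learned beforehand from any number of independent tasks drawn from that prior.

The next result assumes neither orthogonality nor incoherence. Its proof is in Appendix B.5.

**Theorem 4.3.** *For all $n,M\ge1$ and all features $\psi_1,\dots,\psi_M$ with $\|\psi_i\|\le1$, there is $f\in\mathcal C$ with the following property. With probability at least $1/2$, every Lasso estimator whose penalty satisfies (11) obeys*

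$$\|\widehat f-f\|^2\gtrsim\big(n\log(4M)\big)^{-2\gamma_{\rm L}/(2\gamma_{\rm L}+1)}.$$

**Remark 4.4.** We have $\gamma_{\rm L}<\gamma^*$ exactly when $\alpha r+d-r>d\max\{\beta,1\}$. In that range, matching (3) requires $M\ge\exp(n^c)$ for some $c>0$ and all large $n$. Theorem 4.3 is a lower bound only, and it says nothing about penalties smaller than (11).

### 4.3 Two examples

#### 4.3.1 Multi-index models

Restrict $\mathcal C$ to affine feature maps $\Phi(x)=Ax+b$. By (5), we can write $g=\sum_tg_t$ over dyadic $t$, where $\|g_t\|_\infty\lesssim t^{-\beta}$ and $g_t$ has frequencies of modulus at most $Ct$. The frequencies of $g_t\circ\Phi$ lie in the range of $A^\top$, so $Ct^r$ unit cubes cover them.

Choose $p$ with $r\tau>\beta$. Lemma 3.1(b) gives $\|\sum_{t\le T}g_t\circ\Phi\|_{(p)}\lesssim T^{r\tau-\beta}$, and the remaining terms sum to $O(T^{-\beta})$. Taking $T=N^{1/r}$ in (4) yields

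$$\sigma_N(g\circ\Phi,\mathcal W)\lesssim N^{-\beta/r}.$$

Keeping the best $N\asymp n^{r/(2\beta+r)}$ coefficients gives oracle risk $O(n^{-2\beta/(2\beta+r)})$. Thus the gap between networks and wavelets on ridge functions disappears after a change of basis.

#### 4.3.2 Additive models with an unknown link

Let $r=1$ and $\alpha\ge2\max\{\beta,1\}$. Restrict $\mathcal C$ to the functions $g(\phi_1(x_1)+\dots+\phi_d(x_d))$ studied in [HM07]. Here $\gamma=2\beta/(d+1)$, and the targets of Lemma 3.2(iii) belong to this subclass. Both conclusions of Theorem 4.1 therefore hold on it, with the exact rate

$$n^{-2\beta/(2\beta+(d+1)/2)}.$$

Networks attain $n^{-2\beta/(2\beta+1)}\log^3n$ on this subclass [Sch20, Section 4]. For a Lipschitz link and $d=15$, the network rate is $n^{-2/3}\log^3n$, while the best basis gives $n^{-1/5}$. Quadratic components $\phi_j$ already force the slower rate.

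## Appendix A: Discussion of the effective dimension

This appendix is informal and is not used in the proofs.

Suppose that $\alpha>1$ and that $g$ oscillates at frequency $\lambda$. On a cube of side $s=\lambda^{-1/a}$, the map $\Phi$ is affine up to one wavelength of $g$. There the composition resembles a multi-index function and needs about $(\lambda s)^r$ coefficients. Summing over the cubes gives $s^{-d}(\lambda s)^r=\lambda^D$ coefficients. A network describes $g$ once, using about $\lambda^r$ parameters, and reuses that description along the level sets of $\Phi$.

Lemma 3.2 shows that no basis avoids this repetition. Case (ii) is the obstruction caused by the roughness of $\Phi$. Case (iii) is the obstruction caused by its curvature, which remains however smooth $\Phi$ is.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.1

Partition $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. At each breakpoint, take an overlap radius equal to a quarter of the shorter adjacent interval. The local cosine construction [CM91], [AWW92] gives an orthonormal basis of $L^2(0,1)$ of the form

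$$w_{I,l}(t)=\sqrt{2/|I|}\ B_I\Big(\frac{t-t_I}{|I|}\Big)\cos\Big(\pi\big(l+\tfrac12\big)\frac{t-t_I}{|I|}\Big),\qquad l=0,1,\dots.$$

Here $t_I$ is the left endpoint of $I$. The bells $B_I$ range over a finite set of smooth compactly supported functions, and each $w_{I,l}$ is supported inside $(0,1)$.

The Fourier transforms of the bells decay rapidly. Hence, for every $R>0$ and $\zeta\in\mathbb R$,

$$\Big|\int_0^1e(\zeta t)w_{I,l}(t)\,dt\Big|\le C_R|I|^{1/2}\sum_\pm\Big(1+\big|\zeta|I|\pm(2l+1)/4\big|\Big)^{-R}.$$

Take $R=2/p$. The sum of the $p$th powers over $I$ and $l$ is at most $C\sum_I|I|^{p/2}<\infty$, uniformly in $\zeta$. Let $\mathcal W$ be the $d$-fold tensor product of this basis. Then

$$\sup_{\zeta\in\mathbb R^d}\|v\mapsto e(\zeta\cdot v)\|_{(p)}\lesssim1.\tag{13}$$

Here and below, we use that $\|\cdot\|_{(p)}^p$ is subadditive over series converging in $L^2(Q)$.

*Part (a).* Extend $b$ to a function of period $2$ with comparable $H^m$ norm, and let $(c_j)_{j\in\mathbb Z^d}$ be its Fourier coefficients. Since $m/\tau>d$, Hölder's inequality gives

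$$\|c\|_{\ell^p}\le\Big(\sum_j(1+|j|)^{2m}|c_j|^2\Big)^{1/2}\Big(\sum_j(1+|j|)^{-m/\tau}\Big)^{\tau}\lesssim\|b\|_{H^m(Q)}.$$

Now apply (13) to each term of $\sum_jc_je((\zeta+j/2)\cdot v)$.

*Part (b).* Fix $\vartheta\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and let $\check\vartheta$ be its inverse Fourier transform. Then $h(v)=\sum_{j\in\mathbb Z^d}e(j\cdot v)b_j(v)$, where

$$b_j(v):=\sum_\zeta c_\zeta\vartheta(\zeta-j)e((\zeta-j)\cdot v)=\int_{\mathbb R^d}h(x)\check\vartheta(v-x)e(-j\cdot x)\,dx.$$

At most $CK$ of the $b_j$ are nonzero.

Fix $v$ and a multi-index $\nu$ with $|\nu|\le m$. The numbers $\partial^\nu b_j(v)$ are the Fourier coefficients of the $\mathbb Z^d$-periodization of $x\mapsto h(x)(\partial^\nu\check\vartheta)(v-x)$. This periodization is bounded by $C\|h\|_{L^\infty(\mathbb R^d)}$. Parseval's identity and integration over $v\in Q$ give

$$\sum_j\|b_j\|_{H^m(Q)}^2\lesssim\|h\|_{L^\infty(\mathbb R^d)}^2.$$

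By part (a) and Hölder's inequality,

$$\|h\|_{(p)}\lesssim\Big(\sum_j\|b_j\|_{H^m(Q)}^p\Big)^{1/p}\lesssim K^\tau\|h\|_{L^\infty(\mathbb R^d)}.\qquad\square$$

### B.2 Proof of Lemma 3.2

All variables $\epsilon_l,\eta_m$ below are independent uniform signs. We use Bonami's inequality [Bon70]: a real multilinear polynomial $S$ of degree at most two in such signs satisfies

$$(E|S|^q)^{1/q}\le q\,(ES^2)^{1/2},\qquad q\ge2.\tag{14}$$

Also, for a finite-rank orthogonal projection $\Pi$ and any basis $\Psi$,

$$\sum_i\|\Pi\psi_i\|^6\le\sum_i\|\Pi\psi_i\|^2=\operatorname{rank}\Pi.\tag{15}$$

In cases (i) and (ii), the test function will have the form

$$F=K_0^{-1/2}\sum_{j=1}^{K_0}S_jU_j,\qquad K_0\asymp K,\tag{16}$$

where the $U_j$ are deterministic and orthonormal, and the $S_j$ are distinct multilinear monomials of degree at most two in the signs. Let $\Pi$ project onto the span of the $U_j$. By (14),

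$$(E|\langle F,\psi\rangle|^q)^{1/q}\le qK_0^{-1/2}\|\Pi\psi\|.$$

This proves (9), and (8) follows from (15). In these two cases it therefore suffices to verify (7), (16) and $\|f\|_\infty\le1$.

**Case (i).** Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. Let $\mu=\lceil K^{1/d}\rceil$, and set

$$\Phi(x)=\mu^{-\alpha}\sum_{m\in\{0,\dots,\mu-1\}^d}\eta_m\chi(\mu x-m)\,\mathbf e_1,\qquad g(u)=\operatorname{sign}(u_1)|u_1|^{\bar\beta}.$$

These functions have bounded norms in the sense of (1). Since the bumps have disjoint supports,

$$g\circ\Phi=\mu^{-\alpha\bar\beta}f,\qquad f(x):=\sum_m\eta_m\chi(\mu x-m)^{\bar\beta}.$$

We have $\|f\|_\infty\le1$, and $\|f\|=\|\chi^{\bar\beta}\|$ is a positive constant. The choice $F=f/\|f\|$ satisfies (7) and (16).

**Case (ii).** Write $x=(y,z)\in[0,1]^r\times[0,1]^k$. Fix nonzero functions $\varphi\in C_c^\infty((1/4,3/4)^r)$ and $\chi\in C_c^\infty((0,1)^k)$, both with values in $[0,1]$. Put

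$$\lambda=\lceil K^{1/(r+k/\alpha)}\rceil,\qquad\mu=\lfloor\lambda^{1/\alpha}\rfloor,\qquad K_0=\lambda^r\mu^k\asymp K.$$

With $l\in\{0,\dots,\lambda-1\}^r$ and $m\in\{0,\dots,\mu-1\}^k$, define

$$g(u)=\sum_l\epsilon_l\varphi(\lambda u-l),\qquad\Phi(y,z)=y+\frac{\mathbf e_1}{4\lambda}\sum_m\eta_m\chi(\mu z-m),\qquad f=g\circ\Phi.$$

Then $\|f\|_\infty\le1$, $\|g\|_{C^\beta}\lesssim\lambda^\beta$ and $\|\Phi_j\|_{C^\alpha}\lesssim1+\mu^\alpha/\lambda\lesssim1$. By (1), $c\lambda^{-\beta}f\in\mathcal C$, and $\lambda^{-\beta}\asymp K^{-\gamma_0}$.

Divide $Q$ into $K_0$ cells indexed by $(l,m)$, with local coordinates $(y',z')=(\lambda y-l,\mu z-m)\in Q$. In these coordinates the shift is at most $1/4$, so only the bump with index $l$ contributes on the cell. Thus $f=\epsilon_l(U^++\eta_mU^-)(y',z')$ there, where

$$U^\pm(y',z'):=\tfrac12\Big[\varphi\big(y'+\tfrac14\chi(z')\mathbf e_1\big)\pm\varphi\big(y'-\tfrac14\chi(z')\mathbf e_1\big)\Big].$$

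The two terms in brackets have the same norm, so $\langle U^+,U^-\rangle=0$. Also $U^-\ne0$, because $\varphi$ differs from each of its nontrivial translates.

On the cell $(l,m)$, define $F:=\epsilon_l\eta_mU^-(y',z')/\|U^-\|$. Then $F$ has the form (16), and $\langle f,F\rangle=\|U^-\|$ is a positive constant.

**Case (iii).** We use the restriction inequality for the parabola [Str77]: for $h\in L^2(0,1)$,

$$\int_{\mathbb R^2}\Big|\int_0^1h(z)e(\omega'z+\omega''z^2)\,dz\Big|^6d\omega'\,d\omega''\lesssim\|h\|_{L^2(0,1)}^6.$$

For $\omega=(\omega_j',\omega_j'')_{j\le k}\in\mathbb R^{2k}$, put

$$P_\omega(z):=\sum_{j=1}^k(\omega_j'z_j+\omega_j''z_j^2),\qquad\mathcal Eh(\omega):=\int_{[0,1]^k}h(z)e(P_\omega(z))\,dz.$$

Apply the restriction inequality in one variable at a time. After each application, Minkowski's integral inequality moves the $L^2$ norm outside the remaining $L^6$ norms. This gives

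$$\|\mathcal Eh\|_{L^6(\mathbb R^{2k})}\lesssim\|h\|_{L^2([0,1]^k)}.\tag{17}$$

*The target.* Choose a dyadic $\lambda$ with $\lambda^{r+k/2}\asymp K$. Let $\varphi_l$, for $l\in\{0,\dots,\lambda-1\}^r$, be the $r$-fold tensor products of the periodized Meyer wavelets at scale $1/\lambda$ [Mey92]. They are real, $\mathbb Z^r$-periodic and orthonormal in $L^2([0,1]^r)$. Their frequencies lie in

$$\Xi:=\{\xi\in\mathbb Z^r:\lambda/3\le|\xi_j|\le4\lambda/3\text{ for all }j\},$$

and $\sum_l|\partial^\nu\varphi_l|\le C_\nu\lambda^{r/2+|\nu|}$ pointwise.

Let $\omega$ be uniform on $[0,1]^{2k}$ and independent of the signs. Define

$$g=\lambda^{-r/2}\sum_l\epsilon_l\varphi_l,\qquad f(y,z)=g\big(y+P_\omega(z)\mathbf e_1\big).$$

Periodicity gives $\|f\|=1$. Since $\|g\|_{C^\beta}\lesssim\lambda^\beta\asymp K^{\gamma_0}$, (1) gives $cK^{-\gamma_0}f\in\mathcal C$.

*The test function.* Let $B$ be a large constant integer. Let $\Pi$ project onto the functions $\sum_{\xi\in\Xi}e(\xi\cdot y)h_\xi(z)$ in which each $h_\xi$ is constant on the cells of the grid of mesh $1/(B\lambda)$. This projection preserves real functions, and $\operatorname{rank}\Pi\lesssim\lambda^d$.

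The $y$-frequencies of $f$ lie in $\Xi$, and $\|\nabla_zf\|_\infty\lesssim\lambda$. Hence $\|f-\Pi f\|\le1/2$ if $B$ is large enough. The function $F:=\Pi f$ satisfies $\|F\|\le1$ and $\langle f,F\rangle=\|\Pi f\|^2\ge3/4$. This proves (7).

*The sixth moment.* Fix a real $\psi$, and write $h:=\Pi\psi=\sum_{\xi\in\Xi}e(\xi\cdot y)h_\xi(z)$. A change of variables in $y$ gives

$$\langle F,\psi\rangle=\langle f,h\rangle=\int_{[0,1]^r}g(u)R_\omega(u)\,du,\qquad R_\omega(u):=\int_{[0,1]^k}h\big(u-P_\omega(z)\mathbf e_1,z\big)\,dz.$$

Condition on $\omega$. By (14) and Bessel's inequality,

$$E_\epsilon|\langle F,\psi\rangle|^6\lesssim\lambda^{-3r}\|R_\omega\|_{L^2}^6.$$

The Fourier coefficient of $R_\omega$ at $\xi\in\Xi$ is $\mathcal Eh_\xi(-\xi_1\omega)$, and its other coefficients vanish. Since $|\xi_1|\ge\lambda/3$, rescaling (17) gives

$$E_\omega|\mathcal Eh_\xi(-\xi_1\omega)|^6\lesssim\lambda^{-2k}\|h_\xi\|_{L^2}^6.$$

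By Parseval's identity and the triangle inequality in $L^3(d\omega)$,

$$\big(E_\omega\|R_\omega\|_{L^2}^6\big)^{1/3}\le\sum_{\xi\in\Xi}\big(E_\omega|\mathcal Eh_\xi(-\xi_1\omega)|^6\big)^{1/3}\lesssim\lambda^{-2k/3}\|h\|^2.$$

Therefore $E|\langle F,\psi\rangle|^6\lesssim\lambda^{-3r-2k}\|\Pi\psi\|^6$. Summing over a basis and using (15), we obtain

$$E\sum_i|\langle F,\psi_i\rangle|^6\lesssim\lambda^{d-3r-2k}=\lambda^{-2r-k}\asymp K^{-2}.\qquad\square$$

### B.3 Proof of Theorem 3.3

**Lower bound.** The exponent $\gamma$ is the smallest of the three exponents in Lemma 3.2. Apply that lemma with $\gamma_0=\gamma$.

Let $I$ index the $N$ largest coefficients of $f$ in $\Psi$. Split Parseval's identity over $I$ and its complement. The Cauchy–Schwarz and Hölder inequalities give

$$c\le\langle f,F\rangle\le\Big(\sum_{i\in I}|\langle F,\psi_i\rangle|^2\Big)^{1/2}+\sigma_N(f,\Psi)\le N^{1/3}\Big(\sum_i|\langle F,\psi_i\rangle|^6\Big)^{1/6}+\sigma_N(f,\Psi).$$

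By Jensen's inequality and (8), $c\le C(N/K)^{1/3}+E\sigma_N(f,\Psi)$. Take $K=C'N$ for a large constant $C'\ge1$. Then $f_N:=cK^{-\gamma}f$ has all the stated properties.

**Upper bound for $\alpha\le1$.** Every $f\in\mathcal C$ is $\alpha\bar\beta$-Hölder with a bounded constant. Divide $Q$ into $\lfloor N^{1/d}\rfloor^d$ equal cubes, and complete their normalized indicators to a basis. The error is at most $CN^{-\alpha\bar\beta/d}\le CN^{-\gamma}$.

**Upper bound for $\alpha>1$.** The number $\beta':=\gamma D$ satisfies $\beta'\le\beta$ and $\beta'd\le\alpha D$. Since $C^\beta$ embeds boundedly in $C^{\beta'}$, we may replace $\beta$ by $\beta'$. It thus suffices to prove the rate $N^{-\beta/D}$ under the assumption

$$\beta d\le\alpha D.\tag{18}$$

*Step 1: parameters.* For an integer $J\ge1$, put

$$s=1/J,\qquad T=J^{a-1},\qquad L_*=T^{r/d},\qquad\epsilon=(s/T)^\beta=J^{-a\beta}.$$

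Then $J^dT^r=J^{aD}$, and (18) gives

$$s^\alpha L_*^{-\alpha}=J^{-aD\alpha/d}\le\epsilon.\tag{19}$$

Define

$$\kappa:=\alpha+\frac{(\alpha-a)d}{(a-1)r},\qquad\delta:=1-\beta+\frac{\kappa r}{d}.$$

We have $\kappa\ge\alpha$ and $s^{\alpha-a}=L_*^{\alpha-\kappa}$. Moreover $\delta>0$, because

$$1+\frac{\kappa r}d=\frac{\alpha r}d+\frac{\alpha-1}{a-1}\ge\frac{\alpha r}d+\frac\alpha a>\frac{\alpha r}d+\frac{\alpha k}{ad}=\frac{\alpha D}d\ge\beta.$$

Fix $p\in(0,1]$ so small that $k\tau>\kappa$ and $(a-1)r\tau>a\beta$. In particular, $d\tau>\alpha$, $r\tau>\beta$ and $T^{r\tau}\epsilon\ge1$.

Divide $Q$ into $J^d$ cubes $x_0+sQ$. Let $\Psi_J$ be the basis consisting of a rescaled and normalized copy of $\mathcal W$ on each cube. We claim that, for every $f\in\mathcal C$ and every such cube, there is a function $h$ on $Q$ with

$$\sup_{v\in Q}|f(x_0+sv)-h(v)|\lesssim\epsilon,\qquad\|h\|_{(p)}\lesssim T^{r\tau}\epsilon.\tag{20}$$

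Given (20), inequality (4) shows that $\lceil T^r\rceil$ terms approximate $f(x_0+s\,\cdot)$ within $C\epsilon$ in $L^2(Q)$. The global squared error is the average of these local squared errors. So at most $2J^{aD}$ elements of $\Psi_J$ approximate $f$ within $CJ^{-a\beta}$. For $N\ge2$, the largest $J$ with $2J^{aD}\le N$ gives the required rate. The case $N=1$ is trivial. It remains to prove (20).

*Step 2: local expansions.* Extend $g$ to $\mathbb R^r$ with bounded $C^\beta$ norm. Let $u_0=\Phi(x_0)$, and let $A$ be the Jacobian of $\Phi$ at $x_0$. Taylor's theorem gives

$$\Phi(x_0+sv)=u_0+s\big(Av+\rho(v)\big),\qquad\rho=T^{-1}\big(\rho^{(0)}+s^{\alpha-a}\rho^{(1)}\big).$$

Here $\rho^{(0)}$ is a polynomial map with bounded degree and coefficients, and it vanishes if $\alpha\le2$. The remainder satisfies $\|\rho^{(1)}\|_{C^\alpha(Q)}\lesssim1$.

Apply (5) to $\rho^{(0)}$ with smoothness $\kappa$ and to $\rho^{(1)}$ with smoothness $\alpha$. Since $s^{\alpha-a}L^{-\alpha}\le L^{-\kappa}$ for $L\le L_*$, we obtain trigonometric polynomials $\rho_{[L]}$ satisfying, on all of $\mathbb R^d$,

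$$\|\rho-\rho_{[L]}\|_\infty\lesssim T^{-1}L^{-\kappa},\qquad\|\rho_{[L]}\|_\infty\lesssim T^{-1}\qquad(L\le L_*\text{ dyadic}).\tag{21}$$

Set $\rho_{[1/2]}:=0$, so that (21) also holds for $L=1/2$.

Let $g_0$ be the Taylor polynomial of $g$ at $u_0$, with all terms of degree less than $\beta$. Put $G(w):=s^{-\beta}(g-g_0)(u_0+sw)$. This function has bounded $C^\beta$ norm on a fixed cube containing all values $Av+\rho(v)$ with $v\in Q$.

The function $g_0\circ\Phi$ has bounded $C^\alpha(Q)$ norm. Expanding it at $x_0$ yields

$$f(x_0+sv)=H^{(0)}(v)+s^\alpha H^{(1)}(v)+s^\beta G\big(Av+\rho(v)\big),\tag{22}$$

where $H^{(0)}$ is a polynomial with bounded degree and coefficients, and $\|H^{(1)}\|_{C^\alpha(Q)}\lesssim1$.

For dyadic $t\le T$, let $L_t$ be the largest dyadic number not exceeding $(T/t)^{r/d}$. Then $L_t\le L_*$ and $L_1\asymp L_*$.

*Step 3: the first two terms of (22).* Lemma 3.1(a) gives $\|H^{(0)}\|_{(p)}\lesssim1\le T^{r\tau}\epsilon$.

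By (5) and (19), replacing $s^\alpha H^{(1)}$ by $s^\alpha H^{(1)}_{[L_1]}$ costs $O(\epsilon)$ uniformly. Write $H^{(1)}_{[L_1]}$ as a telescoping sum over dyadic $L\le L_1$. The term at level $L$ is bounded by $CL^{-\alpha}$, and $CL^d$ unit cubes cover its frequencies. By Lemma 3.1(b),

$$\|s^\alpha H^{(1)}_{[L_1]}\|_{(p)}\lesssim s^\alpha L_*^{d\tau-\alpha}\le T^{r\tau}\epsilon.$$

*Step 4: approximating the last term of (22).* By (5), the periodic extension of $G$ is a sum of trigonometric polynomials $G_t$ over dyadic $t$. Each $G_t$ has frequencies of modulus at most $Ct$ and satisfies $\|G_t\|_\infty\lesssim t^{-\beta}$. Bernstein's inequality gives

$$\|\partial^\nu G_t\|_\infty\le C(Ct)^{|\nu|}t^{-\beta}\qquad\text{for all }\nu.\tag{23}$$

Define

$$S(v):=\sum_{t\le T}G_t\big(Av+\rho_{[L_t]}(v)\big).$$

The choice of $L_t$ ensures that

$$t^{1-\beta}T^{-1}L_t^{-\kappa}\asymp T^{-\beta}(t/T)^\delta,\qquad(t+L_t)^rL_t^k\lesssim t^rL_t^d\le T^r.\tag{24}$$

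By (21), (23), (24) and $\delta>0$,

$$\sup_{v\in Q}\big|G(Av+\rho(v))-S(v)\big|\lesssim T^{-\beta}+\sum_{t\le T}t^{1-\beta}T^{-1}L_t^{-\kappa}\lesssim T^{-\beta}.\tag{25}$$

*Step 5: sparsity of $S$.* Telescoping over dyadic $L$ gives

$$S(v)=\sum_{t\le T}G_t(Av)+\sum_{t\le T}\ \sum_{L\le L_t}\Delta_{t,L}(v),$$

where $\Delta_{t,L}(v):=G_t(Av+\rho_{[L]}(v))-G_t(Av+\rho_{[L/2]}(v))$.

The frequencies of $v\mapsto G_t(Av)$ lie in a ball of radius $Ct$ inside a subspace of dimension $r$. By Lemma 3.1(b), its $(p)$-quasinorm is at most $Ct^{r\tau-\beta}$. The first sum therefore has quasinorm $O(T^{r\tau-\beta})$.

Since $G_t$ is entire,

$$\Delta_{t,L}(v)=\sum_{m\ge1}\ \sum_{|\nu|=m}\frac{\partial^\nu G_t(Av)}{\nu!}\Big(\rho_{[L]}(v)^\nu-\rho_{[L/2]}(v)^\nu\Big).$$

For fixed $m$, the inner sum is a finite sum of plane waves. By (21), (23) and $t\le T$, it is bounded on $\mathbb R^d$ by

$$\frac{C^m}{m!}\,t^{-\beta}(t/T)^mL^{-\kappa}\le\frac{C^m}{m!}\,t^{1-\beta}T^{-1}L^{-\kappa}.$$

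Its frequencies lie within distance $CmL$ of the same $r$-dimensional ball. They can therefore be covered by $Cm^d(t+L)^rL^k$ unit cubes. Since $\sum_m(C^mm^{d\tau}/m!)^p<\infty$, Lemma 3.1(b) gives

$$\|\Delta_{t,L}\|_{(p)}\lesssim t^{1-\beta}T^{-1}L^{-\kappa}\big((t+L)^rL^k\big)^\tau.$$

Because $k\tau>\kappa$, this bound grows at least geometrically in the dyadic variable $L$. The sum over $L$ is thus controlled by its last term, and (24) gives

$$\Big\|\sum_{L\le L_t}\Delta_{t,L}\Big\|_{(p)}\lesssim T^{r\tau-\beta}(t/T)^\delta.$$

Summing $p$th powers over dyadic $t\le T$ shows that $\|S\|_{(p)}\lesssim T^{r\tau-\beta}$.

Together with Step 3 and (25), this proves (20) for $h:=H^{(0)}+s^\alpha H^{(1)}_{[L_1]}+s^\beta S$. $\square$

### B.4 Proof of Theorem 4.1

Let $N=\lceil n^{1/(2\gamma+1)}\rceil$, so that $N/n\asymp N^{-2\gamma}\asymp n^{-2\gamma/(2\gamma+1)}$.

**Lower bounds.** Take $f=f_N$ from Theorem 3.3, and write $\theta_i=\langle f,\psi_i\rangle$. Since $n\|f\|^2\le nN^{-2\gamma}\le N$, at most $N$ coefficients exceed $n^{-1/2}$ in modulus. Hence

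$$\sum_{i:\,|\theta_i|\le n^{-1/2}}\theta_i^2\ge\sigma_N(f,\Psi)^2.$$

On average over $f_N$, the right side is at least $cN^{-2\gamma}$. It suffices to show that each coordinate with $|\theta_i|\le n^{-1/2}$ contributes at least $c\theta_i^2$ to the risk.

In model (2), $\widehat\theta_i$ is unbiased. Its variance is $n^{-1}[1+\operatorname{Var}(f(X_1)\psi_i(X_1))]$, which lies in $[1/n,2/n]$ for every $f\in\mathcal C$. For $|\theta_i|\le n^{-1/2}$ and any weight $u_i$,

$$E(u_i\widehat\theta_i-\theta_i)^2\ge(1-u_i)^2\theta_i^2+u_i^2/n\ge\theta_i^2/2.$$

In model (10), condition on all $y_j$ with $j\ne i$. Equivariance makes $\delta_i$ an odd function of $y_i$. Let $p_\pm$ be the normal densities with means $\pm\theta_i$ and variance $1/n$. By oddness, the conditional risk equals

$$\frac12\int\Big[(\delta_i-\theta_i)^2p_++(\delta_i+\theta_i)^2p_-\Big]\ge\theta_i^2\int\min\{p_+,p_-\}=2\theta_i^2\,P\big(Z_1\ge\sqrt n|\theta_i|\big).$$

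For $|\theta_i|\le n^{-1/2}$, this is at least $2P(Z_1\ge1)\theta_i^2$.

**Upper bounds.** Let $\Psi$ attain the upper bound of Theorem 3.3. In model (2), the oracle keeps the $N$ largest coefficients. Its risk is at most $\sigma_N(f,\Psi)^2+2N/n\lesssim N^{-2\gamma}$.

In model (10), we use model selection in the manner of [BM01]. Put $\epsilon=N^{-\gamma}$. For each element of $\mathcal C_\epsilon$, record the indices of its $N$ largest coefficients. Call the resulting family of index sets $\mathcal I$. By (6) and $\gamma\le\gamma^*$, we have $\log|\mathcal I|\lesssim N$.

Let $\widehat I$ maximize $\sum_{i\in I}y_i^2$ over $I\in\mathcal I$, with ties broken in a fixed order. The estimator $\widehat f:=\sum_{i\in\widehat I}y_i\psi_i$ belongs to $\mathcal S(\Psi)$.

For every $f\in\mathcal C$, there is $I_0\in\mathcal I$ such that $f_0:=\sum_{i\in I_0}\theta_i\psi_i$ satisfies $\|f-f_0\|\lesssim\epsilon$. The estimator minimizes $\|h\|^2-2\sum_iy_i\langle h,\psi_i\rangle$ over the union of the coordinate subspaces indexed by $\mathcal I$. Comparing it with $f_0$ gives

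$$\|\widehat f-f\|^2\le\|f_0-f\|^2+2\sqrt{V/n}\,\|\widehat f-f_0\|,\qquad V:=\max_{I\in\mathcal I}\sum_{i\in I\cup I_0}Z_i^2.$$

It follows that $\|\widehat f-f\|^2\lesssim\epsilon^2+V/n$. Since $E\exp(Z_i^2/4)=\sqrt2$, Jensen's inequality gives $EV\le4\log(2^N|\mathcal I|)\lesssim N$. This proves the second upper bound.

Finally, $D>r$, so $\gamma<\gamma^*$ holds exactly when $\beta/D<\alpha\bar\beta/d$. This is condition (12). $\square$

### B.5 Proof of Theorem 4.3

The proof finds a test function that is nearly uncorrelated with every feature, a device familiar from statistical query lower bounds [BFJ+94].

Write $\ell:=\log(4M)$, and let $K:=(Bn\ell)^{1/(2\gamma_{\rm L}+1)}$ for a large constant $B\ge1$. The exponent $\gamma_{\rm L}$ is the smaller of those in cases (i) and (ii) of Lemma 3.2. Apply the corresponding case. By (9) with $q=2\ell$,

$$E\max_{i\le M}|\langle F,\psi_i\rangle|\lesssim M^{1/q}qK^{-1/2}\lesssim\ell K^{-1/2}.$$

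Fix a realization $(f^\circ,F)$ for which the maximum is at most $C\ell K^{-1/2}$. Let $c$ be the constant in (7). Take the regression function $f:=Af^\circ\in\mathcal C$, where $A:=cK^{-\gamma_{\rm L}}$. Then $\|f\|_\infty\le A$ and $\langle f,F\rangle\ge cA$.

Given the design, $n^{-1}\sum_j\varepsilon_j\psi_i(X_j)$ is centered normal with variance $\|\psi_i\|_n^2/n$. By a union bound, with probability at least $1-2M\exp(-\ell)=1/2$,

$$\Big|\frac1n\sum_j\varepsilon_j\psi_i(X_j)\Big|\le\|\psi_i\|_n\sqrt{2\ell/n}\qquad\text{for all }i\le M.$$

Work on this event. The right side is at most $\Lambda/\sqrt2$ for every $\Lambda$ satisfying (11). Comparing the Lasso objective at $\widehat u$ with its value at zero gives

$$(1-2^{-1/2})\Lambda\|\widehat u\|_1\le\frac1n\sum_jf(X_j)\widehat f(X_j)-\frac12\|\widehat f\|_n^2\le\frac12\|f\|_n^2\le\frac{A^2}2.$$

Thus $\|\widehat u\|_1\le2A^2/\Lambda\le A^2\sqrt{n/\ell}$. Consequently,

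$$|\langle\widehat f,F\rangle|\le\|\widehat u\|_1\max_i|\langle\psi_i,F\rangle|\le CA^2\sqrt{n\ell/K}=\frac{C}{\sqrt B}\,cA.$$

Choose $B\ge4C^2$. Since $\|F\|\le1$,

$$\|\widehat f-f\|\ge\langle f-\widehat f,F\rangle\ge\frac{cA}2\gtrsim(n\ell)^{-\gamma_{\rm L}/(2\gamma_{\rm L}+1)}.\qquad\square$$
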